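# Network inference beyond the Nyquist limit in the asynchronously updated kinetic Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with asynchronous Glauber dynamics is reconstructed from frames taken at a fixed interval $h$, which may be arbitrarily long. The network is the fully asymmetric Gaussian Sherrington-Kirkpatrick (S-K) model in zero field, at a known temperature $T$. Inversion by a matrix logarithm fails when $h$ exceeds an explicit Nyquist interval. We prove that for every $h$ the coupling matrix is nevertheless given, to any prescribed relative accuracy, by a polynomial in the delayed pair correlation matrices and their transposes. The polynomial does not depend on the number $N$ of spins. The method needs $O(N)$ frames, which is the optimal order, and $O(N^3)$ operations. It works at every $T>0$ for independent trials from uniformly random states, and at $T>1+\sqrt3$ for a single steady state recording. We give no bound on the degree of the polynomial. The main step is a theorem on the circular operator $c$: if $f$ is holomorphic near the closed unit disc, then $f(c)$ generates the same von Neumann algebra as $c$ exactly when $f$ has no rotational symmetry about the origin.

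## I. INTRODUCTION

Neurons and genes change state in continuous time, but their activity is often recorded in frames. When the apparatus is slow, each unit changes state several times between two frames. A measured correlation then mixes the direct link between two units with paths of every length. We ask whether the direct links can still be found.

Zeng, Aurell, Alava and Mahmoudi [1] carried mean field network inference [2] over to the asynchronous kinetic Ising model. In zero field their naive mean field formula is
$$J=T\,[\dot C(0)+C(0)]\,C(0)^{-1},\tag{1}$$
where $C(\tau)$ is the correlation matrix at delay $\tau$. Their Thouless-Anderson-Palmer (TAP) formula rescales its rows. Both use only pair correlations and matrix algebra, but both need the slope of $C$ at zero delay. The asymptotically exact formula of Mézard and Sakellariou [3] concerns synchronous updates with every step recorded. Likelihood methods [4] and the rigorous algorithms of [5, 6] use the times of individual updates or flips. Inference from independent snapshots of an asymmetric network needs more than pair correlations [7].

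Slow frames meet a classical obstacle. For a linear system with drift matrix $A$ they give $e^{hA}$, which does not distinguish eigenvalues that differ by $2\pi i/h$. This aliasing is known in econometrics [8], for Markov chains [9], and in network reconstruction, where it leads to a Nyquist condition on $h$ [10]. Randomness of the model can help at long times. For random local quantum Hamiltonians, a conservation law determines the Hamiltonian up to scale from one long evolution [11].

We show that the Nyquist condition can be dropped for the model simulated in [1], the fully asymmetric S-K model, in zero field. For every $h$ there is an inference formula built from pair correlations by matrix sums, products and transposition, with arbitrarily small relative error as $N\to\infty$ (Theorem 6). This holds at all temperatures for independent trials from uniformly random states, whether or not the initial state is seen. For one steady state recording it holds when $T>1+\sqrt3$. The transposition is essential, since polynomials in the propagator alone fail beyond the Nyquist interval (Proposition 5).

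The reason is that $J$ is not a normal matrix. In a triangular form of $f(J)$, the block linking eigenvalues of $J$ near $\lambda$ to those near $y$ has size proportional to $|f(\lambda)-f(y)|/|\lambda-y|$. Two aliases $\lambda,\lambda'$ share the numerator but not the denominator. Theorem 3 turns this observation into an exact result and finds all holomorphic $f$ that can be undone.

We also need the correlations of the Ising network to be those of a linear network with coloured noise. For networks of continuous units, such an equivalence was conjectured by Shen and Hu [12] and derived with the cavity method by Clark [13]. We prove the version required here.

Section II describes the model and the recordings. The correlations are computed in Sec. III and inverted in Sec. IV. Section V gives the performance of the reconstruction, and Sec. VI concludes.

## II. ASYMMETRIC S-K MODEL SEEN IN FRAMES

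The state is $s\in\{-1,1\}^N$. The couplings $J_{ij}$, $i\ne j$, are independent Gaussians with mean $0$ and variance $1/N$, and $J_{ii}=0$. This is the case $k=1$, $\theta=0$ of [1]. Put $\beta=1/T$, $\phi(z)=\tanh\beta z$ and $\phi_i=\phi((Js)_i)$. Spin $i$ flips at rate $w_i=(1-s_i\phi_i)/2$. With $\partial_if=\frac12(f|_{s_i=1}-f|_{s_i=-1})$, the generator and semigroup are
$$Lf=\sum_i(\phi_i-s_i)\,\partial_if,\qquad P_t=e^{tL}.$$

Brackets denote averages at fixed $J$. For a uniformly random initial state, let $C(t,t')=\langle s(t)s(t')^{\mathsf T}\rangle$. In the steady state, let $C^{\rm st}(\tau)=\langle s(\tau)s(0)^{\mathsf T}\rangle$. All means vanish by symmetry. We consider three recordings of the same network.

* **(A)** There are $n$ independent trials from uniformly random states, each seen at times $0$ and $h$. The empirical average $\hat C_1$ estimates $C(h,0)$.
* **(B)** The same trials are seen only at the times $t_0+lh$, $0\le l\le K$, after a waiting time $t_0$. The average $\hat C_l$ estimates $C(t_0+lh,t_0)$.
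* **(C)** One steady state trajectory is seen in $n+K$ frames at spacing $h$. The average $\hat C_l=n^{-1}\sum_{m=1}^ns((m+l)h)s(mh)^{\mathsf T}$ estimates $C^{\rm st}(lh)$, for $0\le l\le K$.

No method can treat all networks. Take two spins with $\phi(J_{12})=-\phi(J_{21})=\omega$. Then $Ls_1=-s_1+\omega s_2$, $Ls_2=-s_2-\omega s_1$ and $L(s_1s_2)=-2s_1s_2$. If $h>\pi$, the opposite networks $\omega=\pm\pi/h$ have the same $P_h$.

For an $N\times N$ matrix, $\|U\|$ is the operator norm, and
$$\|U\|_2^2=\frac1N\sum_{ij}|U_{ij}|^2,\qquad \|U\|_1=\sup_{\|V\|\le1}\frac1N|\mathrm{Tr}\,V^{\mathsf T}U|.$$
Thus $\|U\|_1\le\|U\|_2$ and $\|U\|_2^2\le\|U\|\,\|U\|_1$. The reconstruction error is the relative error $\Delta=\|\hat J-J\|_2/\|J\|_2$. Constants in $O(\cdot)$ never depend on $N$.

## III. MEAN FIELD FORM OF THE DELAYED CORRELATIONS

Fix a small $\delta=\delta(\beta)>0$. With probability tending to one, $\|J\|\le2+\delta$, all $|J_{ij}|\le\delta$, and all row and column sums of $(J_{ij}^2)$ are at most $1+\delta$. We call such a $J$ regular. Write $\Lambda(f)=\max_s(\sum_i(\partial_if)^2)^{1/2}$. We begin with a gradient estimate of Bakry-Émery type [14].

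**Lemma 1.** *For regular $J$, $\Lambda(P_tf)\le e^{\kappa t}\Lambda(f)$, where $\kappa=2\beta^2+2\beta-1$. In particular $\kappa<0$ when $T>1+\sqrt3$.*

*Proof.* Put $g_i=\partial_iP_tf$ and $B_{ji}=\partial_i\phi_j$. The product rule $\partial_i(uv)=u\,\partial_iv+v\,\partial_iu-2s_i\,\partial_iu\,\partial_iv$ gives
$$(\partial_t-L)g_i=-g_i+\sum_jB_{ji}(g_j-2s_i\partial_jg_i).$$
Also $L(g_i^2)=2g_iLg_i+4\sum_jw_j(\partial_jg_i)^2$. Completing the square in $\partial_jg_i$, we find
$$(\partial_t-L)|g|^2\le\Big(-2+2\|B\|+\max_i\sum_jB_{ji}^2/w_j\Big)|g|^2.$$
Taylor's formula gives $|B_{ji}-\phi'((Js)_j)J_{ji}|\le0.77\beta^2J_{ji}^2$, so $\|B\|\le2\beta+0.77\beta^2+O(\delta)$. Since $\phi'((Js)_j)=4\beta w_j(1-w_j)$ and $|\phi''|\le2\beta\phi'$, we have $B_{ji}^2/w_j\le\frac{64}{27}\beta^2e^{8\beta\delta}J_{ji}^2$. For small $\delta$ the bracket is at most $2\kappa$, and the maximum principle finishes the proof. ∎

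We record two consequences. The Poincaré inequality for the uniform measure, together with the martingale $P_{t-u}f(s(u))$, gives
$$\mathrm{Var}\,f(s(t))\le\Big(e^{2\kappa t}+4\int_0^te^{2\kappa u}du\Big)\Lambda(f)^2.\tag{2}$$
Taking $f$ linear shows that $\|C(t,t')\|=O(1)$ at fixed times. Next, Lemma 1 for linear functions shows that the matrix $(\partial_iP_\tau s_j)$ has norm at most $e^{\kappa\tau}$. By the product rule, for $\|V\|\le1$,
$$g_V(x)=N^{-1}(P_\tau s)(x)\cdot Vx\quad\text{satisfies}\quad\Lambda(g_V)\le(1+3e^{\kappa\tau})N^{-1/2}.\tag{3}$$

Let $Z,Z'$ be standard Gaussians with correlation $q$. Define
$$a=\mathbb E\,Z\phi(Z),\qquad\psi(z)=\phi(z)-az,$$
$$F(q)=\mathbb E\,\phi(Z)\phi(Z'),\qquad\Psi(q)=\mathbb E\,\psi(Z)\psi(Z')=F(q)-a^2q.$$
The function $F$ is Lipschitz. By the Hermite expansion it is an odd power series with nonnegative coefficients, and $F(1)<1$. Hence $|\Psi(q)|\le|q|^3$. We also have
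$$0<a<\mathbb E|Z|=\sqrt{2/\pi}<4/5.\tag{4}$$

The autocorrelation of dynamical mean field theory [15] is the symmetric function $q$ that solves, for $t\ge t'$, the Volterra equation
$$q(t,t')=e^{-(t-t')}+\int_{t'}^t\!du\int_0^{t'}\!dv\,e^{-(t-u)-(t'-v)}F(q(u,v)).\tag{5}$$
Put $\sigma(t)=2-2\int_0^te^{-(t-u)}F(q(t,u))\,du$. For a matrix or bounded operator $X$, set $A=aX-1$ and
$$\begin{aligned}\mathcal C_{t,t'}(X)={}&e^{tA}e^{t'A^*}+\int_0^{t'}\sigma(u)\,e^{(t-u)A}e^{(t'-u)A^*}du\\&+\int_0^t\!du\int_0^{t'}\!dv\,\Psi(q(u,v))\,e^{(t-u)A}e^{(t'-v)A^*}.\end{aligned}\tag{6}$$

**Proposition 2.** *For every $T>0$ and fixed $t\ge t'\ge0$, $\|C(t,t')-\mathcal C_{t,t'}(J)\|_2\to0$ in probability. In particular $\|C(h,0)-e^{h(aJ-1)}\|_2\to0$.*

*Proof.* *Step 1: freezing the fields.* Let $W$ be $J$ with independent $\mathcal N(0,1/N)$ entries added on the diagonal. Fix $\eta>0$. Let $\tilde s$ be the process that uses the fields $W\tilde s(m\eta)$ throughout $[m\eta,(m+1)\eta)$. Write $s^m=\tilde s(m\eta)$ and $p=1-e^{-\eta}$. In one step each spin is redrawn with probability $p$, with mean $\phi((Ws^m)_i)$. Define
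$$M=1-p+paW,\qquad\zeta^0=s^0,\qquad\zeta^{m+1}=s^{m+1}-Ms^m,$$
so that $s^m=\sum_{l\le m}M^{m-l}\zeta^l$.

The corresponding single site process is a spin $x^m$, updated by the same rule in a centred Gaussian field $z^m$. The covariance is defined recursively by $\mathbb E\,z^mz^l=q_{ml}=\mathbb E\,x^mx^l$. Conditioning on the last updates gives, for $m\ge l$,
$$q_{ml}=(1-p)^{m-l}+p^2\sum_{l\le u<m}\ \sum_{v<l}(1-p)^{m+l-u-v-2}F(q_{uv}).\tag{7}$$
The matrix $(q_{ml})$ is positive definite, because each step adds fresh noise.

The single site residual $x^{m+1}-(1-p)x^m-paz^m$ equals $p\psi(z^m)$ plus a martingale increment, given the whole field. Its covariances are therefore $k_{00}=1$, $k_{0,l+1}=0$ and
$$k_{m+1,l+1}=p^2\Psi(q_{ml})+\delta_{ml}\Big[2p-2p^2\sum_{u<m}(1-p)^{m-1-u}F(q_{mu})+O(p^2)\Big].\tag{8}$$

*Step 2: residuals at different sites decouple.* We claim that
$$\mathbb E\,\big\|\langle\zeta^m(\zeta^l)^{\mathsf T}\rangle-k_{ml}I\big\|_2^2\to0,\tag{9}$$
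where the brackets are now at fixed $W$.

Run two independent copies $s^m,s'^m$ with the same $W$ for a fixed number of steps. We use Gaussian conditioning, as in [16]. Apply the Gram-Schmidt procedure to the states in the order in which they are multiplied by $W$. This gives orthonormal vectors $e_1,e_2,\dots$; in case of linear dependence, choose any new orthogonal direction. Let $\omega_i$ collect the initial spins and the update randomness at site $i$. Given $\omega$, each $e_r$ is determined by $We_1,\dots,We_{r-1}$. Thus the vectors $\xi^r=\sqrt N\,We_r$ are independent standard Gaussian vectors, independent of $\omega$.

Each state $v$ has fields $(Wv)_i=b(v)\cdot\xi_i$, where $b(v)=(e_r\cdot v/\sqrt N)_r$ is a unit vector. The array $b$ is the Cholesky factor of the matrix of overlaps $v\cdot v'/N$. All spins and residuals at site $i$ are fixed functions of $(b,\xi_i,\omega_i)$.

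Let $f$ be a product of two such variables. For deterministic $b$, put
$$\mathbb G f(b)=N^{-1/2}\sum_i\big[f(b,\xi_i,\omega_i)-\mathbb Ef(b,\xi_i,\omega_i)\big].$$
Generate the updates with uniform thresholds. When $b$ ranges over a ball of radius $r$, some spin at site $i$ changes with probability $O(r)$, so the oscillation of $f$ has $L^2$ norm $O(r^{1/4})$. The bracketing numbers of this class are thus polynomial, and its envelope is $O(1+|\xi_i|^2)$. By [17, Theorems 2.5.6, 2.14.2 and 2.14.5], $\mathbb Gf$ is asymptotically equicontinuous in $b$, and $\sup_b|\mathbb Gf(b)|$ has bounded moments of all orders.

Induction on time now shows that the overlaps within each copy converge to $q_{ml}$. A cross overlap $Q_{ml}=s^m\cdot s'^l/N$ equals $N^{-1/2}\mathbb Gf(b)$ plus a fixed linear combination of the $F(Q_{uv})$ with $u<m$, $v<l$. Since $F(0)=0$, induction gives $Q_{ml}=O(N^{-1/2})$ in every $L^r$. Hence $b$ converges in probability to a deterministic $\bar b$, at which the two copies are independent single site processes.

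Let $f_m=\zeta_i^m\zeta_i'^m$. Then
$$Y_m:=N^{-1/2}\zeta^m\cdot\zeta'^m=\mathbb Gf_m(b)+\sqrt N\,p^2\Psi(Q_{m-1,m-1}),$$
with the last term absent for $m=0$. That term tends to zero in $L^2$, because $|\Psi(q)|\le|q|^3$. So $Y_m-\mathbb Gf_m(\bar b)\to0$ in $L^2$, and
$$\mathbb E\|\langle\zeta^m(\zeta^l)^{\mathsf T}\rangle\|_2^2=\mathbb E\,Y_mY_l\to k_{ml}^2.$$
Also $N^{-1}\mathbb E\,\zeta^m\cdot\zeta^l\to k_{ml}$. Expanding the square proves (9).

It follows that $\langle s^m(s^l)^{\mathsf T}\rangle$ equals $\sum_{u\le m,v\le l}k_{uv}M^{m-u}(M^{\mathsf T})^{l-v}$ up to $o(1)$ in $\|\cdot\|_2$. As $\eta\to0$, the solution of (7) converges to that of (5), by Gronwall's lemma. By (8), the double sum then converges to $\mathcal C_{t,t'}(W)$ in operator norm, uniformly on $\|W\|\le3$.

*Step 3: releasing the fields.* The process $P_{t-u}f(\tilde s(u))$ has drift $\sum_i(\tilde\phi_i-\phi_i)\partial_iP_{t-u}f$, where $\tilde\phi$ uses the frozen fields. Since $\|W-J\|\to0$, we have $\langle|\tilde\phi-\phi|^2\rangle\le(O(\eta)+o(1))N$. By Lemma 1, exchanging the two dynamics on a bounded time interval changes $\langle f\rangle$ by at most $(O(\sqrt\eta)+o(1))\sqrt N\Lambda(f)$.

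Apply this on $[t',t]$ to $y\mapsto N^{-1}y\cdot V\tilde s(t')$, and then on $[0,t']$ to the function in (3), with $\tau=t-t'$. The correlation matrices of $s$ and $\tilde s$ differ by $O(\sqrt\eta)+o(1)$ in $\|\cdot\|_1$. Rounding $t,t'$ to the grid costs another $O(\sqrt\eta)$. Letting $N\to\infty$ and then $\eta\to0$ proves the proposition in $\|\cdot\|_1$. Both matrices in its statement have bounded operator norm, so it holds in $\|\cdot\|_2$. ∎

## IV. INVERSION AT ANY FRAME INTERVAL

Normalized traces of polynomials in $J,J^{\mathsf T}$ converge in probability to those of $c,c^*$, where $c$ is Voiculescu's circular operator [18]. It lies in a von Neumann algebra with a normalized trace $\mathrm{tr}$, and its spectrum is the closure of the unit disc $\mathbb D$. We write $\|X\|_2^2=\mathrm{tr}\,X^*X$, and $W^*(X)$ for the von Neumann algebra generated by $X$. Every element of $W^*(X)$ is a $\|\cdot\|_2$ limit of polynomials in $X,X^*$. We use three facts.

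**(F1) Triangular operators** (Dykema and Haagerup [19]). Let $U\subset\mathbb D$ have area $\pi\alpha>0$. Consider upper triangular matrices of size about $\alpha N$, with independent entries that are uniform in $U$ on the diagonal and complex Gaussian of variance $1/N$ above it. They converge in $*$-moments to an operator $c_U$. Its spectrum lies in $\overline U$, and $\|c_U-\lambda\|\le\sup_{z\in U}|z-\lambda|+2\sqrt\alpha$. The operator $c_{\mathbb D}$ is circular.

**(F2) Block form** [19]. For a partition of $\mathbb D$ into sets $U_1,\dots,U_r$ of positive area, in any order, $c$ can be realized as
$$c=\sum_jc_j+\sum_{i<j}P_ixP_j.\tag{10}$$
Here the $P_j$ are orthogonal projections of trace $\mathrm{area}(U_j)/\pi$, and $c_j=P_jc_jP_j$ is a copy of $c_{U_j}$. The operator $x$ is circular and free from $\mathcal D=\bigoplus_jW^*(c_j)$. Each $c_U$ has a similar block form.

Indeed, two adjacent diagonal entries in (F1) can be exchanged by a unitary conjugation that preserves the law of the entries above the diagonal. After sorting the diagonal, the off-diagonal blocks are those of an independent Gaussian matrix, and asymptotic freeness [18] gives (10).

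**(F3) Spectral subspaces.** The Brown measure $\mu_G$ [20] is a probability measure on the spectrum of $G$. It is uniform on $\mathbb D$ for $c$, and $\mu_{f(G)}=f_*\mu_G$ for holomorphic $f$. For a block triangular operator it is the trace-weighted sum of the Brown measures of the diagonal blocks. Haagerup and Schultz [21] proved that for each Borel set $B$ there is a largest $G$-invariant projection $P(G,B)$ on which the Brown measure is concentrated in $B$. It has trace $\mu_G(B)$. It is hyperinvariant, and hence belongs to $W^*(G)$.

**Theorem 3.** *Let $f$ be holomorphic near $\overline{\mathbb D}$. Then $W^*(f(c))=W^*(c)$ if and only if there is no $\omega\ne1$ with $|\omega|=1$ and $f(\omega z)\equiv f(z)$. In particular, $c\in W^*(e^{tc})$ for every $t>0$.*

*Proof.* If such an $\omega$ exists, the automorphism $c\mapsto\omega c$ fixes $W^*(f(c))$ pointwise and moves $c$. Assume from now on that none exists. Put $G=f(c)$ and $\mathcal M=W^*(G)$. Let $E$ be the trace-preserving conditional expectation onto $\mathcal M$.

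Call $w\in f(\mathbb D)$ good if it is neither a critical value of $f|_{\overline{\mathbb D}}$ nor in $f(\partial\mathbb D)$. The measure $\mu_G$ is absolutely continuous, and the good values form an open set of full measure. A good $w$ has finitely many preimages $\lambda_1,\dots,\lambda_m$ in $\mathbb D$, with local inverses $g_1,\dots,g_m$.

*Step 1: a function that separates aliases.* The image under $f$ of the measure $|z-\lambda_j|^{-2}d^2z$ on $\mathbb D$ has, at good $v\ne w$, the density
$$H_j(v)=\sum_{y\in\mathbb D:\,f(y)=v}|f'(y)|^{-2}\,|y-\lambda_j|^{-2}.$$
We claim that for almost every good $w$ the functions $H_1,\dots,H_m$ are distinct.

Suppose $H_1=H_2$. Near $w$ we have $H_j=\sum_l|u_{jl}|^2$, where $u_{jl}=g_l'/(g_l-\lambda_j)$. Only $u_{jj}$ is singular at $w$, and it has a simple pole with residue one. Polarization gives
$$\sum_lu_{1l}(v)\overline{u_{1l}(v')}=\sum_lu_{2l}(v)\overline{u_{2l}(v')}.$$
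Multiply by $\overline{v'-w}$ and let $v'\to w$. This gives $u_{11}=u_{22}$, so $g_2=S\circ g_1$ for a complex affine map $S\neq\mathrm{id}$.

Let $\mathbb D'=S^{-1}\mathbb D$. Then $f\circ S=f$ on $\mathbb D\cap\mathbb D'$. We have $\mathbb D'\ne\mathbb D$, since otherwise $S$ would be a rotational symmetry. Change variables by $S$ in the measure defining $H_2$, cancel the contribution of $\mathbb D\cap\mathbb D'$, and compare total masses. The result is
$$\int_{\mathbb D\setminus\mathbb D'}\frac{d^2z}{|z-\lambda_1|^2}=\int_{\mathbb D'\setminus\mathbb D}\frac{d^2z}{|z-\lambda_1|^2}.$$
The difference of the two sides is real analytic in $\lambda_1\in\mathbb D\cap\mathbb D'$. It diverges near a boundary point of one disc that lies inside the other, so its zeros form a null set. Only countably many $S$ occur, because the good values are covered by countably many discs, each with finitely many inverse branches. This proves the claim.

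Fix such a $w$. We can choose distinct good values $v_1,\dots,v_r\ne w$ and weights $\rho_k>0$ for which the numbers
$$\gamma_j=\sum_k\rho_k^2\,|w-v_k|^2H_j(v_k),\qquad1\le j\le m,$$
are distinct.

*Step 2: approximate separation in $\mathcal M$.* Let $\epsilon\to0$. Let $B$ be the closed disc of radius $\epsilon^2$ about $w$. Let $B'$ be the union of the closed discs of radius $\epsilon\rho_k$ about the $v_k$. Use (10) with the following ordered partition:

1. the sets $g_j(B)$, with projections $P_j$;
2. the components of $f^{-1}(B')\cap\mathbb D$, which surround the preimages $y_l$ of the $v_k$, with projections $P_l'$;
3. the rest of $\mathbb D$.

Put $P=\sum P_j$ and $P'=\sum P_l'$. By (F3), $P=P(G,B)$ and $P+P'=P(G,B\cup B')$. So $P,P'\in\mathcal M$.

We have $\mathrm{tr}\,P=O(\epsilon^4)$. If $f(y_l)=v_k$, then $\mathrm{tr}\,P_l'=\epsilon^2\rho_k^2|f'(y_l)|^{-2}(1+o(1))$. Fact (F1) and the Marchenko-Pastur law for the blocks of $x$ give, in operator norm,
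$$cP=\sum_j\lambda_jP_j+O(\epsilon^2),\qquad P'cP'=\sum_ly_lP_l'+O(\epsilon),$$
$$PxP_l'x^*P=(\mathrm{tr}\,P_l')\,P+O(\epsilon^3).$$
The block $P(z-c)^{-1}P'$ equals $(z-cP)^{-1}PxP'(z-P'cP')^{-1}$. Cauchy's formula on a fixed circle around $\overline{\mathbb D}$ therefore yields
$$PGP'=\sum_{j,l}\frac{w-f(y_l)}{\lambda_j-y_l}\,P_jxP_l'+O(\epsilon^2).$$
Multiplying by the adjoint, we obtain
$$\epsilon^{-2}PGP'G^*P=\sum_j\gamma_jP_j+o(1).$$
The left side is in $\mathcal M$, and the $\gamma_j$ are distinct. By Lagrange interpolation, each $P_j$ is within $o(1)$ of $\mathcal M$ in operator norm.

*Step 3: exact separation.* Let $\mathcal N=\mathcal D*W^*(x)$, and work in $P\mathcal NP$. The blocks $c_1,\dots,c_m$ have disjoint spectra. Solving Sylvester equations gives an invertible $R$ with $cP=R(\bigoplus_{j\le m}c_j)R^{-1}$. The Riesz idempotents of $cP$ are $e_j=RP_jR^{-1}$. By the estimate on $cP$ above, $e_j=P_j+o(1)$.

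We claim that every $Y\in P\mathcal NP$ that commutes with $GP$ also commutes with each $e_j$. The blocks of $X=R^{-1}YR$ satisfy
$$f(c_i)X_{ij}=X_{ij}f(c_j),$$
and we must show that $X_{ij}=0$ for $i\ne j$. By the construction of the free product, the orthogonal complement of $L^2(\mathcal D)$ in $L^2(\mathcal N)$ is a direct sum of copies of $L^2(\mathcal D)\otimes L^2(\mathcal D)$, with $\mathcal D$ acting on the outer sides. For $i\ne j$, $X_{ij}$ lies in this complement. It is therefore enough to show that
$$f(c_i)\otimes1-1\otimes f(c_j)^{\rm op}\tag{11}$$
has no kernel.

Subdivide $g_i(B)$ and $g_j(B)$ into small sets $V$ and $V'$, respectively. By (F2), the operator (11) has a block triangular realization. Its diagonal block $(V,V')$ is invertible unless $f(\overline V)$ meets $f(\overline{V'})$. The trace of its kernel projection is at most the total trace of these exceptional blocks. As the mesh shrinks this tends to zero, because $\{(z,z'):f(z)=f(z')\}$ is a null set. The claim follows.

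Now $E(e_j)$ commutes with $GP$, and $\|E(e_j)-e_j\|=o(1)$ by Step 2. Let $e_j'\in P\mathcal MP$ be the Riesz idempotent of $E(e_j)$ for its spectrum near $1$. It commutes with $GP$, hence with $e_j$, and $\|e_j'-e_j\|=o(1)$. Commuting idempotents satisfy $(e_j-e_j')^3=e_j-e_j'$. For small $\epsilon$ this forces $e_j=e_j'\in\mathcal M$. Therefore
$$c\,P(G,B)=\sum_jg_j(GP)\,e_j\in\mathcal M.\tag{12}$$

*Step 4: the whole spectrum.* Statement (12) concerns only $W^*(c)$, so it does not depend on the realization. Put $Z=c-E(c)$. By (12), $ZP(G,B)=0$. Since $Z$ commutes with $G$, its kernel projection $Q$ is $G$-invariant, and $Q\ge P(G,B)$. By (F3), the Brown measure of $G$ on $Q$, weighted by $\mathrm{tr}\,Q$, dominates $\mu_G|_B$. Countably many of these discs $B$ cover a set of full $\mu_G$ measure. Hence $\mathrm{tr}\,Q=1$, and $c=E(c)\in\mathcal M$. ∎

Theorem 3 treats recording (A). For (B) and (C) we must first remove the coloured noise term of (6). From now on $A=ac-1$ and $G=e^{hA}$.

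**Proposition 4.** *For every $T>0$ and $\tau\ge0$, the limit $\mathcal C_\tau=\lim_{t\to\infty}\mathcal C_{t+\tau,t}(c)$ exists in operator norm. For every $h>0$,*
$$c\in W^*(\mathcal C_0,\mathcal C_h,\mathcal C_{2h},\dots).$$

*Proof.* The Picard iterates of (5), started from zero, lie in $[0,1]$. They are nondecreasing under a common forward shift of $t$ and $t'$. Thus $q(t+\tau,t)$ increases to a limit $q(\tau)$, and $\sigma(t)\to\sigma>0$. The limit solves
$$q(\tau)=e^{-\tau}+\int_0^\tau\!du\int_0^\infty\!dv\,e^{-(\tau-u)-v}F(q(u+v)).$$
Two differentiations give $q''=q-F(q)\ge(1-F(1))q$. So $q$ is convex and bounded, and decreases to zero. Since $F'(0)=a^2$, the maximum principle gives $q(\tau)=O(e^{-\gamma\tau})$ for every $\gamma<\sqrt{1-a^2}$.

The inequality $3\sqrt{1-a^2}>1+a$ is equivalent to $a<4/5$. By (4) it holds at every temperature. Choose $1+a<\nu'<\nu<3\sqrt{1-a^2}$. Then
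$$k(y):=\Psi(q(|y|))=O(e^{-\nu|y|}),\qquad\|e^{-yA}\|=O(e^{\nu'y})\quad(y\ge0).$$
Also $\|e^{yA}\|$ decays exponentially, because the spectrum of $A$ lies in $\mathrm{Re}\,z\le a-1$. Put $\Sigma=\int_0^\infty e^{vA}e^{vA^*}dv$, which is invertible. Dominated convergence in (6) gives
$$\mathcal C_\tau=\sigma e^{\tau A}\Sigma+\int_0^\infty\!du\int_0^\infty\!dv\,k(\tau-u+v)\,e^{uA}e^{vA^*}.$$
Extending the $u$ integral to the whole line changes it by $O(e^{-\nu\tau})$. Therefore
$$\mathcal C_\tau=e^{\tau A}\Gamma+O(e^{-\nu\tau}),\qquad\Gamma=\hat k(A)\Sigma,\qquad\hat k(z)=\sigma+\int_{\mathbb R}k(y)e^{-yz}dy.\tag{13}$$
The function $\hat k$ is holomorphic for $|\mathrm{Re}\,z|<\nu$, and $\hat k(0)>0$. So $\hat k(A)$ is an invertible operator times finitely many factors $c-\lambda$. These factors have no kernel, since $\mu_c$ has no atoms. Thus $\Gamma$ has no kernel.

Let $E$ now be the expectation onto $W^*(\mathcal C_0,\mathcal C_h,\dots)$, and put $Z=G-E(G)$. By (13), $G\mathcal C_{lh}-\mathcal C_{(l+1)h}=O(e^{-\nu lh})$. Applying $1-E$ and using (13) again gives $\|ZG^l\Gamma\|=O(e^{-\nu lh})$.

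Let $\Pi$ be the spectral projection of $|\Gamma|$ for $[\epsilon,\infty)$. On its range, $G^l\Gamma$ is bounded below by a constant times $\epsilon e^{-\nu'lh}$. Hence $Z$ has norm $O(\epsilon^{-1}e^{-(\nu-\nu')lh})$ on the range of $G^l\Gamma\Pi$, whose projection has trace $\mathrm{tr}\,\Pi$. Letting $l\to\infty$ shows that the kernel projection of $Z$ has trace at least $\mathrm{tr}\,\Pi$. This tends to one as $\epsilon\to0$. So $G=E(G)$, and Theorem 3 finishes the proof. ∎

## V. THE PERFORMANCE OF THE RECONSTRUCTION

We first locate the Nyquist interval. In recording (A), the natural replacements for (1) are finite differences and series for the logarithm. These are polynomials in the propagator $C(h,0)$.

**Proposition 5.** *Let $\hat J=p(C(h,0))$, where $p$ is a fixed polynomial in one variable. Then $\Delta$ converges in probability as $N\to\infty$. If $h<\pi/a$, the limit can be made arbitrarily small. If $h>\pi/a$, the limit is at least $\sqrt{1-(\pi/ah)^4}$ for every $p$.*

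*Proof.* Write $g(z)=p(e^{h(az-1)})-z=\sum g_mz^m$. The powers of $c$ are orthonormal, so Proposition 2 gives $\Delta^2\to\sum|g_m|^2$. If $ah<\pi$, apply Runge's theorem to the principal logarithm. If $r=\pi/ah<1$, then $g(ir)-g(-ir)=-2ir$. The Cauchy-Schwarz inequality gives
$$r^2\le\frac{r^2}{1-r^4}\sum|g_m|^2.\qquad∎$$

With transposes this barrier disappears. Let $[U]_R$ be $U$ with its singular values cut off at $R$. This is the projection onto the convex set $\{\|U\|\le R\}$, so it does not increase distances in $\|\cdot\|_2$.

**Theorem 6.** *Consider the fully asymmetric S-K model in zero field. Fix $T>0$, $h>0$, $\varepsilon>0$ and one of the recordings (A), (B), (C). For (C), assume $T>1+\sqrt3$. There are constants $K,R,\alpha,t_*$ and a real noncommutative polynomial $p$, all independent of $N$ and $J$, with the following property. If $n\ge\alpha N$, then*
$$\hat J=p\big([\hat C_l]_R,\,[\hat C_l]_R^{\mathsf T}:\ 0\le l\le K\big)\tag{14}$$
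*has $\Delta\le\varepsilon$ with probability at least $1-\varepsilon$, for all large $N$. In (A) only $\hat C_1$ is used. In (B) the waiting time is any fixed $t_0\ge t_*$.*

*Proof.* We treat (B) first. By Proposition 4, choose $K$ and $p$ with
$$\|p(\mathcal C_{lh},\mathcal C_{lh}^*:l\le K)-c\|_2<\varepsilon/4.$$
Take $R>\max_{l\le K}\|\mathcal C_{lh}\|$. For all $t_0$ beyond some $t_*$, both strict inequalities persist when $\mathcal C_{lh}$ is replaced by $\mathcal C_{t_0+lh,t_0}(c)$.

Put $Y_l=\mathcal C_{t_0+lh,t_0}(J)$. These are power series in $J,J^{\mathsf T}$ that converge in norm, so their joint $*$-moments with $J$ converge. It follows that $\|Y_l-[Y_l]_R\|_2\to0$ and that, with probability tending to one,
$$\|p([Y_l]_R,[Y_l]_R^{\mathsf T})-J\|_2<\varepsilon/3.$$
All these matrices are real, so replacing the coefficients of $p$ by their real parts does not increase the error.

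On matrices of norm at most $R$, the polynomial $p$ is Lipschitz for $\|\cdot\|_2$, uniformly in $N$. It remains to make $\|\hat C_l-[Y_l]_R\|_2$ small. Each entry of $\hat C_l$ has variance at most $1/n$, so
$$\big\langle\|\hat C_l-C(t_0+lh,t_0)\|_2^2\big\rangle\le N/n\le1/\alpha.$$
Proposition 2, Markov's inequality and $\|J\|_2\to1$ now prove the theorem for (B). Case (A) is the same, with the single matrix $e^{h(aJ-1)}$ and with Theorem 3 in place of Proposition 4.

In case (C) we have $\kappa<0$. Letting $t\to\infty$ in (2) gives the steady state bound
$$\mathrm{Var}\,f\le(2/|\kappa|)\,\Lambda(f)^2.\tag{15}$$
Hence $\|C^{\rm st}(\tau)\|\le2/|\kappa|$.

Every function satisfies $|f(x)-f(y)|\le4\sqrt N\Lambda(f)$. To see this, flip the disagreeing spins in random order. When $j$ of them remain, the mean absolute change in the next step is at most $2\Lambda(f)/\sqrt j$. Applying this to $P_{t_0}g_V$, with $g_V$ from (3), gives
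$$\|C^{\rm st}(lh)-C(t_0+lh,t_0)\|_1\le16\,e^{\kappa t_0}.$$
With Proposition 2, we obtain
$$\|C^{\rm st}(lh)-[Y_l]_R\|_2^2\le16\,(R+2/|\kappa|)\,e^{\kappa t_0}+o(1).$$
This is small for a large auxiliary time $t_0$.

Finally, $\Lambda(s_jP_{lh}s_i)\le4$. By Lemma 1, (15) and the Markov property, two terms of the sum defining $(\hat C_l)_{ij}$ that are $m\ge l$ frames apart have covariance $O(e^{\kappa(m-l)h})$. Thus $\langle\|\hat C_l-C^{\rm st}(lh)\|_2^2\rangle=O(N/n)$, and the proof ends as before. ∎

For $n=\lceil\alpha N\rceil$, formula (14) takes $O(N^3)$ arithmetic operations. The polynomial can be found beforehand, by least squares in the limiting operators at increasing degrees and numbers of delays.

The order $N$ of the number of frames cannot be improved. An estimator using $n'$ frames has at most $2^{Nn'}$ possible outputs. For any one output, the set of $J$ with $\Delta\le1/2$ has Gaussian measure at most $e^{-bN^2}$, for an absolute constant $b>0$. Success with fixed positive probability therefore needs $n'$ at least of order $N$.

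## VI. CONCLUSION

For the fully asymmetric S-K model in zero field, pair correlations at any fixed frame interval determine the couplings asymptotically, through a formula whose size does not grow with $N$. Unlike the formulas of [1], it needs no time derivative. For independent trials it holds at every temperature, including those below $T_c\approx2.1$, where the TAP iteration of [1] was found to diverge. The interval $\pi/a$ limits polynomials in the propagator alone, and ceases to be a limit once transposes are allowed.

The proof gives no bound on the degree of the polynomial or on $\alpha$. Both should be expected to grow quickly with $h$, since the correlations decay exponentially. Nonzero fields, partially symmetric couplings, and a single recording at $T\le1+\sqrt3$ are not covered.
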